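# A Short Proof of the Learning Rates for $l^1$-Regularized Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the learning rate obtained by Tong, Chen, and Yang for kernel classifiers with a convex loss and an $l^1$-regularizer. Convexity reduces the problem to a deviation bound on one fixed set of functions. A single Taylor estimate controls both the hypothesis error and the uniform covering numbers of that set. The only probabilistic results used are the inequalities of Hoeffding and Bernstein. The theorem is recovered in full, for every sample size and for a wider range of exponents.

## 1. Introduction

Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a probability distribution on $Z=X\times\{-1,1\}$ with marginal $\rho_X$. The misclassification error of a classifier $\mathscr C$ is $\mathscr R(\mathscr C)=\operatorname{Prob}\{\mathscr C(x)\ne y\}$, and $f_c$ denotes the Bayes rule, which minimizes it. We study classifiers $\operatorname{sgn}(f)$ learned from an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ drawn from $\rho$.

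**Definition 1.** A *classifying loss with increment exponent* $\theta\ge1$ is a convex function $V:\mathbb R\to[0,\infty)$ whose smallest zero is $1$, which is differentiable at $0$ with $V'(0)<0$, and which satisfies
$$V(v)\le c_\theta(1+|v|)^\theta,\qquad |V'_\pm(v)|\le c_\theta(1+|v|)^{\theta-1},\qquad v\in\mathbb R. \tag{1}$$

For such a loss, write
$$\mathscr E(f)=\int_ZV(yf(x))\,d\rho,\qquad \mathscr E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_if(x_i)).$$
As in [1], $K$ is a Mercer kernel on $X$, with $K_u=K(u,\cdot)$ and reproducing kernel Hilbert space $(\mathscr H_K,\|\cdot\|_K)$.

**Definition 2.** On $\mathscr H_{K,\mathbf z}=\operatorname{span}\{K_{x_1},\dots,K_{x_m}\}$ define the norm $\Omega_{\mathbf z}(f)=\inf\{\sum_i|a_i|:f=\sum_ia_iK_{x_i}\}$. For $\lambda>0$, the *$l^1$-regularized scheme* returns any
$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathscr H_{K,\mathbf z}}\{\mathscr E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}. \tag{2}$$

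Tong, Chen, and Yang [1, Theorem 26] proved an explicit learning rate for (2), starting from the error decomposition of [2]. Their hypothesis error estimate follows [3]. It imports a local polynomial reproduction theorem [4] and a density lemma [5]. Their sample error estimate imports an empirical covering number bound [6] (later sharpened in [7]), Bousquet's form of Talagrand's inequality, symmetrization, and a bound for local Rademacher averages. These are combined by peeling a reweighted empirical process. General oracle inequalities such as those in [8, Chapter 7] offer another route, but they rest on the same machinery and still require a covering number bound.

The proof below uses none of these results. It has three parts.

1. Convexity replaces reweighting and peeling (Proposition 3). This localization device is known from the work of van de Geer [9]; see also [10].
2. One approximation lemma (Lemma 5) gives the hypothesis error. We prove it by perturbing a fixed set of interpolation nodes, an idea going back to Duchon [11].
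3. The same lemma gives covering numbers in the *uniform* norm (Lemma 7), by counting perceptron updates in the manner of Zhang [12]. The resulting nets do not depend on the sample, so classical chaining with a union bound controls the sample error.

## 2. Preliminaries

We write $A\lesssim B$ when $A\le CB$ for a constant $C$ depending only on $X$, $K$, $V$, and the fixed exponents and constants in our assumptions. For a function $\xi$ on $Z$, put $\mathbb E\xi=\int\xi\,d\rho$ and $\mathbb E_{\mathbf z}\xi=\frac1m\sum_i\xi(x_i,y_i)$.

The inequalities of Hoeffding and Bernstein [13, Chapter 2] are used in the following form. If $|\xi|\le b$ and $\nu>0$, then for either fixed sign, with confidence $1-e^{-\nu}$,
$$\pm(\mathbb E\xi-\mathbb E_{\mathbf z}\xi)\le\min\left\{b\sqrt{\frac{2\nu}m},\ \sqrt{\frac{2\nu\,\mathbb E\xi^2}m}+\frac{2b\nu}m\right\}. \tag{3}$$

Let $\pi(f)=\max\{-1,\min\{1,f\}\}$. Since $V$ is nonincreasing on $(-\infty,1]$ and $V(1)=0$, we have $V(y\pi(f)(x))\le V(yf(x))$. Fix a minimizer $f_\rho^V$ of $\mathscr E$ over all measurable functions, chosen with values in $[-1,1]$, and set
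$$g_f(x,y)=V(y\pi(f)(x))-V(yf_\rho^V(x)).$$
Our aim is to bound $\mathbb Eg_f=\mathscr E(\pi(f))-\mathscr E(f_\rho^V)$ at $f=f_{\mathbf z,\lambda}$. The definitions and (1) give
$$0\le\mathbb Eg_f\le\mathscr E(f)-\mathscr E(f_\rho^V),\qquad \mathbb E_{\mathbf z}g_f\le\mathscr E_{\mathbf z}(f)-\mathscr E_{\mathbf z}(f_\rho^V), \tag{4}$$
$$|g_f|\le V(-1),\qquad |g_f-g_{f'}|\lesssim\|f-f'\|_\infty. \tag{5}$$

Let $\mathscr H_0$ consist of all sums $f=\sum_{j\ge1}a_jK_{u_j}$ with $u_j\in X$ and $\sum_j|a_j|<\infty$. Its norm $\|f\|$ is the infimum of $\sum_j|a_j|$ over such representations, so $\|f\|\le\Omega_{\mathbf z}(f)$ on $\mathscr H_{K,\mathbf z}$. With $\kappa=\sup|K|$,
$$\|f\|_\infty\le\kappa\|f\|,\qquad \|f\|_K^2\le\|f\|\,\|f\|_\infty. \tag{6}$$
The second inequality holds because $\|f\|_K^2=\sum_ja_jf(u_j)$ for every representation.

Throughout, we impose the approximation and variance conditions of [1, (28) and (52)]. For some $\beta\in(0,1]$ and $\alpha\in[0,1]$,
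$$\inf_{f\in\mathscr H_0}\{\mathscr E(f)-\mathscr E(f_\rho^V)+\lambda\|f\|\}\le c_\beta\lambda^\beta\quad\text{for all }\lambda>0, \tag{7}$$
$$\mathbb Eg_f^2\le c_\alpha(\mathbb Eg_f)^\alpha\quad\text{for all measurable }f. \tag{8}$$
Condition (8) always holds with $\alpha=0$.

For $r>0$, define a sample-independent set and its sample error by
$$\mathscr F_r=\{f\in\mathscr H_0:\mathbb Eg_f+\lambda\|f\|\le r\},\qquad S(\mathbf z,r)=\sup_{f\in\mathscr F_r}(\mathbb Eg_f-\mathbb E_{\mathbf z}g_f).$$
We measure the quality of a comparison function $f_0\in\mathscr H_{K,\mathbf z}$ by
$$Q(f_0)=\max\{\mathscr E(f_0)-\mathscr E(f_\rho^V),\ \mathscr E_{\mathbf z}(f_0)-\mathscr E_{\mathbf z}(f_\rho^V)\}+\lambda\Omega_{\mathbf z}(f_0).$$

**Proposition 3.** *If $S(\mathbf z,r)\le r/3$ and $Q(f_0)\le r/3$ for some $f_0\in\mathscr H_{K,\mathbf z}$, then*
$$\mathscr E(\pi(f_{\mathbf z,\lambda}))-\mathscr E(f_\rho^V)+\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le r.$$

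*Proof.* The function $\omega(f)=\mathbb Eg_f+\lambda\Omega_{\mathbf z}(f)$ is continuous on $\mathscr H_{K,\mathbf z}$, and $\omega(f_0)\le r/3$ by (4). Suppose that $\omega(f_{\mathbf z,\lambda})>r$. Then some $f$ on the segment from $f_0$ to $f_{\mathbf z,\lambda}$ has $\omega(f)=r$, and hence lies in $\mathscr F_r$. The objective in (2) is convex, so its value at $f$ is at most its value at $f_0$. By (4),
$$r=\omega(f)\le S(\mathbf z,r)+\mathbb E_{\mathbf z}g_f+\lambda\Omega_{\mathbf z}(f)\le S(\mathbf z,r)+Q(f_0)\le\frac{2r}3,$$
a contradiction. □

The next two sections verify the two hypotheses of this proposition.

## 3. Bounding the Hypothesis Error

**Definition 4.** The set $X$ satisfies an *interior cone condition* if there are $R>0$ and $\vartheta\in(0,\pi/2)$ such that each $u\in X$ has a unit vector $\zeta(u)$ with
$$\{u+aw:\ 0\le a\le R,\ |w|_2=1,\ w^T\zeta(u)\ge\cos\vartheta\}\subset X.$$
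The marginal $\rho_X$ satisfies *condition $L_\tau$*, where $\tau>0$, if for some $c_\tau>0$,
$$\rho_X\{x:|x-u|_2<h\}\ge c_\tau h^\tau\qquad(u\in X,\ 0<h\le1).$$

From now on both conditions are assumed, and $K\in C^s(X\times X)$ for an integer $s\ge1$.

A finite set $W\subset X$ is *$h$-dense* if every point of $X$ is within distance $h$ of $W$. An *$h$-net* is a maximal $h$-separated subset of $X$. It is $h$-dense, and comparing volumes shows that it has $\lesssim(1+1/h)^n$ points.

**Lemma 5.** *Let $h>0$ and let $W$ be $h$-dense. For each $u\in X$ there are real numbers $b_w$ such that $e_u=K_u-\sum_{w\in W}b_wK_w$ satisfies*
$$\sum_{w\in W}|b_w|\lesssim1,\qquad\|e_u\|_\infty\lesssim h^s. \tag{9}$$
*Consequently,*
$$\|f\|_\infty\lesssim\max_{w\in W}|f(w)|+h^{s/2}\|f\|_K,\qquad f\in\mathscr H_K. \tag{10}$$

*Proof.* Let $\Pi$ be the space of polynomials of degree less than $s$, and let $d=\dim\Pi$. No nonzero polynomial vanishes on the open unit ball, so that ball contains nodes $v_1,\dots,v_d$ at which interpolation from $\Pi$ is uniquely solvable. By continuity of matrix inversion, there is $\eta_0>0$ such that any nodes $v_i'$ with $|v_i'-v_i|_2\le\eta_0$ lie in the unit ball and have Lagrange polynomials $\ell_i\in\Pi$ with uniformly bounded coefficients.

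Put $L=1/\sin\vartheta$. If $(L+1)h/\eta_0>R$, then $h\gtrsim1$, and (9) holds with all $b_w=0$. Otherwise, the affine map
$$\Phi(v)=u+\frac h{\eta_0}(L\zeta(u)+v)$$
sends the unit ball into the cone at $u$. Choose $w_i\in W$ within distance $h$ of $\Phi(v_i)$. Then $w_i=\Phi(v_i')$ with $|v_i'-v_i|_2\le\eta_0$. Set $b_{w_i}=\ell_i(-L\zeta(u))$, and set the other $b_w$ to zero. These coefficients are bounded. Since $u=\Phi(-L\zeta(u))$, they satisfy $\sum_ib_{w_i}P(w_i)=P(u)$ for all $P\in\Pi$.

Fix $x\in X$, and let $P\in\Pi$ be the Taylor polynomial of $K(\cdot,x)$ at $u$. The segments $[u,w_i]$ lie in the cone and have length $\lesssim h$, so
$$|e_u(x)|=\Big|\sum_ib_{w_i}\big(P(w_i)-K(w_i,x)\big)\Big|\lesssim h^s.$$
This proves (9). By (6), $\|e_u\|_K^2\lesssim h^s$. Now (10) follows from $f(u)=\sum_wb_wf(w)+\langle f,e_u\rangle_K$. □

As in [1, 3], we obtain the comparison function by moving the centers of a near-minimizer in (7) to sample points. The splitting of $\xi$ below is also taken from [1].

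**Proposition 6.** *Let $t\ge\max\{1,\log m\}$ and $0<\lambda\le1$. Suppose that*
$$B:=\lambda^{(\beta-1)\theta}\le m^{\min\{1,s/\tau\}}\lambda^\beta,\qquad m\lambda^{(2-\alpha)\beta}\ge1. \tag{11}$$
*Then, with confidence $1-2e^{-t}$, some $f_0\in\mathscr H_{K,\mathbf z}$ satisfies $Q(f_0)\lesssim t^{\max\{1,s/\tau\}}\lambda^\beta$.*

*Proof.* Truncating a uniformly convergent expansion in (7) gives a nonrandom finite sum $f_\lambda=\sum_ja_jK_{u_j}$ with
$$\mathscr E(f_\lambda)-\mathscr E(f_\rho^V)+\lambda\sum_j|a_j|\le2c_\beta\lambda^\beta. \tag{12}$$

Let $h=(At/m)^{1/\tau}$, where $A\ge1$ is a constant. If $h\le1$, an $h$-net has $\lesssim m^{n/\tau}\le e^{nt/\tau}$ points. By $L_\tau$, the ball of radius $h$ about any one of them misses the sample with probability at most $e^{-c_\tau At}$. For $A$ large enough, $\{x_i\}$ is therefore $2h$-dense with confidence $1-e^{-t}$. If $h>1$, it is always $(h\operatorname{diam}X)$-dense.

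On this event, apply (9) with $W=\{x_i\}$ to each $K_{u_j}$. This gives $f_0\in\mathscr H_{K,\mathbf z}$ with
$$\Omega_{\mathbf z}(f_0)\lesssim\lambda^{\beta-1},\qquad\|f_0-f_\lambda\|_\infty\lesssim\lambda^{\beta-1}(t/m)^{s/\tau}.$$
Both $f_0$ and $f_\lambda$ have uniform norm $\lesssim\lambda^{\beta-1}$, and $\lambda^{\beta-1}\ge1$. Thus (1) and (11) give, everywhere on $Z$,
$$|V(yf_0(x))-V(yf_\lambda(x))|\lesssim B(t/m)^{s/\tau}\le t^{s/\tau}\lambda^\beta. \tag{13}$$

It remains to bound $\mathbb E_{\mathbf z}\xi$ for $\xi=V(yf_\lambda(x))-V(yf_\rho^V(x))$. Write $\xi=\xi_1+g_{f_\lambda}$, so that $0\le\xi_1\lesssim B$. Both summands have nonnegative mean, so by (12) both means are $\lesssim\lambda^\beta$. By (8) and (11),
$$|\xi|\lesssim B\le m\lambda^\beta,\qquad\mathbb E\xi^2\lesssim B\lambda^\beta+\lambda^{\alpha\beta}\lesssim m\lambda^{2\beta}.$$
Hence (3) gives $\mathbb E_{\mathbf z}\xi\lesssim t\lambda^\beta$ with confidence $1-e^{-t}$. Together with (12), (13), and $\lambda\Omega_{\mathbf z}(f_0)\lesssim\lambda^\beta$, this proves the claim. □

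## 4. Bounding the Sample Error

Let $\mathscr B_1$ be the unit ball of $\mathscr H_0$, and let $\mathscr N(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover it. All diameters are taken in the uniform norm.

**Lemma 7.** *If $p>n/(n+s)$, then $\log\mathscr N(\varepsilon)\lesssim\varepsilon^{-p}$ for all $\varepsilon>0$.*

*Proof.* We have $\mathscr N(\varepsilon)=1$ for $\varepsilon\ge2\kappa$. For $0<\varepsilon\le2\kappa$, we will split any nonempty $F\subset\mathscr B_1$ of diameter at most $\varepsilon$ into $\exp(O(\varepsilon^{-p}))$ parts of diameter at most $\varepsilon/2$. Repeating this from $\varepsilon=2\kappa$ and summing a geometric series proves the lemma.

By (6), $\|f-f'\|_K^2\le2\varepsilon$ for $f,f'\in F$. Let $U$ be an $a\varepsilon$-net, where $0<a<1$. If $|f-f'|\le2a\varepsilon$ on $U$, then (10) gives
$$\|f-f'\|_\infty\lesssim a\varepsilon+(a\varepsilon)^{s/2}\varepsilon^{1/2}\lesssim\sqrt a\,\varepsilon,$$
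with constants independent of $a$. Fix the constant $a$ so that this bound is at most $\varepsilon/2$. It now suffices to split $F$ into parts whose members differ by at most $2a\varepsilon$ on $U$.

Let $W$ be an $h$-net with $h^{n+s}=\varepsilon$. Give $\mathscr H_K$ the equivalent Hilbert norm
$$\|g\|_*^2=\|g\|_K^2+h^{-s}\sum_{w\in W}g(w)^2.$$
By (10), $\|g\|_\infty\le\sigma\|g\|_*$, where $\sigma$ is a constant multiple of $h^{s/2}$. So for each $u$ there is $k_u$ with $g(u)=\langle g,k_u\rangle_*$ and $\|k_u\|_*\le\sigma$. Fix $f_1\in F$. Every $f\in F$ satisfies
$$\|f-f_1\|_*^2\le2\varepsilon+h^{-s}|W|\varepsilon^2\lesssim\varepsilon.$$

Start from $g=f-f_1$. As long as $|g(u)|>a\varepsilon$ for some $u\in U$, choose such a $u$ and replace $g$ by
$$g-\operatorname{sgn}(g(u))\,a\varepsilon\sigma^{-2}k_u.$$
Expanding the square shows that each update lowers $\|g\|_*^2$ by at least $(a\varepsilon/\sigma)^2$. The process therefore stops within $T$ updates, where $T\lesssim h^s/\varepsilon=\varepsilon^{-n/(n+s)}$.

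Group the functions $f\in F$ by their sequences of chosen points and signs. Two functions in one group receive identical updates, and both final residuals are at most $a\varepsilon$ in absolute value on $U$. They therefore differ by at most $2a\varepsilon$ on $U$. The logarithm of the number of groups is at most
$$T\log(2|U|+1)\lesssim\varepsilon^{-n/(n+s)}\log(2+1/\varepsilon)\lesssim\varepsilon^{-p}.\qquad\square$$

We claim no novelty for the exponent $n/(n+s)$. It is the one suggested by multiplying the known entropy bounds for $\mathscr H_0\to\mathscr H_K$ and $\mathscr H_K\to C(X)$; see [14] and [15, Section 3]. The direct argument above makes those bounds unnecessary.

**Proposition 8.** *Let $n/(n+s)<p<2$, $0<r\le1$, and $t\ge1$. With confidence $1-2e^{-t}$,*
$$S(\mathbf z,r)\lesssim r(\sqrt\Delta+\Delta),\qquad\text{where }\ \Delta=\frac t{mr^{2-\alpha}}+\frac1{m\lambda^pr^{(2-\alpha)(1-p/2)}}.$$

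*Proof.* We may assume that $\mathscr F_r$ is nonempty. Put
$$D(f)=\mathbb Eg_f-\mathbb E_{\mathbf z}g_f,\qquad\eta=r^{\alpha/2},\qquad H=t+\Big(\frac r{\lambda\eta}\Big)^p=mr^{2-\alpha}\Delta.$$
Since $\mathscr F_r\subset(r/\lambda)\mathscr B_1$, Lemma 7 gives nonrandom sets $G_k\subset\mathscr F_r$, $k\ge0$, that approximate every member of $\mathscr F_r$ uniformly within $2^{-k}\eta$ and satisfy $\log|G_k|\lesssim2^{kp}H$. For $k\ge1$, assign to each $f\in G_k$ a parent $f'\in G_{k-1}$ with $\|f-f'\|_\infty\le2^{1-k}\eta$.

Let $\nu_k=\log|G_k|+(k+1)t$. For $f\in G_0$, (8) gives $\mathbb Eg_f^2\lesssim\eta^2$, and we apply the second bound in (3) to $g_f$ with $\nu=\nu_0$. For $f\in G_k$ with $k\ge1$, we apply the first bound to $g_f-g_{f'}$ with $\nu=\nu_k$. In view of (5), this yields
$$D(f)\lesssim\eta\sqrt{H/m}+H/m\qquad(f\in G_0),$$
$$D(f)-D(f')\lesssim2^{-k}\eta\sqrt{(2^{kp}+k)H/m}\qquad(f\in G_k,\ k\ge1).$$
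All these bounds hold together outside an event of probability at most $\sum_k|G_k|e^{-\nu_k}\le2e^{-t}$.

Since $p<2$, the series $\sum_k2^{-k}\sqrt{2^{kp}+k}$ converges. Summing along the chain of parents gives, for every $f\in\bigcup_kG_k$,
$$D(f)\lesssim\eta\sqrt{H/m}+H/m=r\sqrt\Delta+r^{2-\alpha}\Delta\le r(\sqrt\Delta+\Delta).$$
This union is uniformly dense in $\mathscr F_r$, and $D$ is continuous by (5). The bound therefore holds on all of $\mathscr F_r$. □

## 5. Deriving the Learning Rates

**Theorem 9.** *Let $V$ be a classifying loss satisfying* (1)*, and let the Mercer kernel $K$ belong to $C^s(X\times X)$ for an integer $s\ge1$. Assume the interior cone condition, condition $L_\tau$,* (7)*, and* (8)*. Fix $p$ with $n/(n+s)<p<2$, and take $\lambda=m^{-\gamma}$, where*
$$\gamma=\min\left\{\frac s{\tau(\beta+(1-\beta)\theta)},\ \frac1{\beta+(1-\beta)\theta},\ \frac2{(2-\alpha)(2-p)\beta+2p}\right\}.$$
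*Then for all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,*
$$\mathscr E(\pi(f_{\mathbf z,\lambda}))-\mathscr E(f_\rho^V)\le C\Big(\log\frac8\delta+\log(m+1)\Big)^{\max\{1,s/\tau\}}m^{-\gamma\beta}, \tag{14}$$
*where $C$ does not depend on $m$ or $\delta$.*

*Proof.* Put $t=\log(8/\delta)+\log(m+1)$ and $r=Mt^{\max\{1,s/\tau\}}\lambda^\beta$, with a constant $M\ge1$ to be chosen. If $r>1$, the left side of (14) is at most $V(-1)r$ by (5), and we are done. So assume $r\le1$.

The first two entries in the definition of $\gamma$ give the first condition in (11). The third entry, together with $(2-\alpha)\beta\le2$, gives
$$m\lambda^{(2-\alpha)\beta}\ge m\lambda^{p+(1-p/2)(2-\alpha)\beta}\ge1.$$
Thus (11) holds. Since $r\ge Mt\lambda^\beta$, the same display shows that $\Delta\le M^{-1}+M^{-(1-p/2)}$.

For a sufficiently large constant $M$, Propositions 6 and 8 now give $Q(f_0)\le r/3$ and $S(\mathbf z,r)\le r/3$ with confidence $1-4e^{-t}\ge1-\delta$. Proposition 3 completes the proof. □

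Theorem 26 of [1] takes $s\ge2$, with $p=2n/(2n+2)$ if $s\le1+n/2$ and $p=n/s$ otherwise. In both cases $n/(n+s)<p<2$, so Theorem 9 contains that result, without its lower bound on $m$. The first of these values appears to be a misprint for the larger exponent $2n/(n+2)$ of [6]; both readings are covered.

The classical comparison argument [16, 17], which we include for completeness, now recovers [1, Corollary 27].

**Corollary 10.** *Under the hypotheses of Theorem 9, let $\varepsilon_m$ denote the right side of* (14)*. With confidence $1-\delta$,*
$$\mathscr R(\operatorname{sgn}(f_{\mathbf z,\lambda}))-\mathscr R(f_c)\le\begin{cases}\varepsilon_m&\text{if }V(v)=(1-v)_+,\\ c_V\sqrt{\varepsilon_m}&\text{if }V''(0)\text{ exists},\end{cases}$$
*where $c_V$ depends only on $V$.*

*Proof.* Let $f=\pi(f_{\mathbf z,\lambda})$, $q(x)=|\rho(1|x)-\rho(-1|x)|$, and $E=\{\operatorname{sgn}(f)\ne f_c\}$. The left side equals $\int_Eq\,d\rho_X$. At $x\in E$, the conditional risk of the value $vf_c(x)$ is
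$$\varphi(v)=\tfrac{1+q}2V(v)+\tfrac{1-q}2V(-v).$$
This function is convex with $\varphi'(0)=qV'(0)\le0$. Since $f(x)f_c(x)\le0$, the conditional risk of $f(x)$ is at least $\varphi(0)$.

For the hinge loss, $v=1$ gives $\varphi(0)-\varphi(v)=q$. If $V''(0)$ exists, then $\varphi(v)\le\varphi(0)+qV'(0)v+C_Vv^2$ on $[0,1]$, so taking $v$ to be a small constant multiple of $q$ gives $\varphi(0)-\varphi(v)\gtrsim q^2$. Replacing $f$ by $vf_c$ on $E$ shows that $\mathscr E(f)-\mathscr E(f_\rho^V)$ is at least $\int_Eq\,d\rho_X$ in the first case, and $\gtrsim\int_Eq^2\,d\rho_X$ in the second. Apply the Cauchy–Schwarz inequality and (14). □

*Remark 11.* Positive semidefiniteness is part of the setting of [1], where it underlies (21)–(22). Here it is needed only for (10) and Lemma 7. For an arbitrary symmetric $C^s$ kernel, Maurey's sampling argument (see [12]) gives Lemma 7, and hence Theorem 9, for $2n/(n+2s)<p<2$, as follows.

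For small $\varepsilon$, take an $\varepsilon$-net $U$ and an $h$-net $W$ with $h=\varepsilon^{2/(n+2s)}$. By (9) and symmetry, $\|f\|_\infty\lesssim\max_U|f|+\varepsilon\|f\|$ on $\mathscr H_0$. Applying (9) with $U$ and then with $W$ puts each $f\in\mathscr B_1$ within $O(\varepsilon)$ of
$$\sum_{w\in W}a_wK_w+\sum_{u\in U}a'_ue_u.$$
Here the $e_u$ are the residuals for $W$, and both coefficient vectors have $l^1$-norm at most a constant $c$.

Round each $a_w$ to a multiple of $\varepsilon/|W|$. The second sum is the mean of a random element of $\{0\}\cup\{\pm ce_u:u\in U\}$. By Hoeffding's inequality and a union bound, some average of $\lceil h^{-n}\rceil$ such elements matches it on $U$ within $O(\varepsilon\sqrt{\log(1/\varepsilon)})$. We obtain $\exp(O(h^{-n}\log(1/\varepsilon)))$ functions that approximate $\mathscr B_1$ uniformly to this order. This gives the stated range of $p$.
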